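\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\supp}{supp}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\BV}{\mathrm{BV}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Lb}{\bar L}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{Sparse Univariate Learning Under Lipschitz Constraint:\\ Sharp Knot Counts up to Cubic Splines, and Failure Beyond}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Aziznejad, Debarre, and Unser proved that the regression of $M$ points with a second-order total-variation penalty and a hard Lipschitz constraint is solved by a linear spline with at most $M-2$ knots. We determine what becomes of this representer theorem at every order. The penalty is the total variation of order $N$, and the constraint bounds the $k$th derivative, where $1\le k<N$. If $N-k\le3$, then there is always an optimal spline with at most $(N-k)(M-k-1)$ knots, and this number cannot be lowered. If $N-k\ge4$, then $k+2$ data points can force every solution to have infinitely many knots. For the ordinary Lipschitz constant, the worst-case counts are thus $M-2$, $2(M-2)$, and $3(M-2)$ for linear, quadratic, and cubic splines, and infinity for all higher degrees. At every order, the extreme solutions are splines with $O(\log T)$ knots in $[-T,T]$. It follows that the training of Lipschitz-constrained two-layer networks with power-ReLU activations is guaranteed to have a finite-width minimizer exactly when the power is at most three, while the optimality gap always decays exponentially with the width.
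\end{abstract}

{\bf Keywords:} Representer theorems, Lipschitz constraint, higher-order total variation, free-knot splines, sparsity.

\section{Introduction}
In univariate regression, one is given sites $x_1<\dots<x_M$ with labels $y_1,\dots,y_M$ and looks for a function that explains them. The variational approach selects a minimizer of
\begin{equation}\label{eq:general}
\sum_{m=1}^M E\big(f(x_m),y_m\big)+\mathcal R(f)
\end{equation}
over a class of functions, where $E$ is a loss and $\mathcal R$ a regularizer. When the class is infinite-dimensional, the first question is whether some minimizer can be described by finitely many parameters, and by how many. Results that answer it are called representer theorems.

\subsection{Nonparametric Regression}
Two classical regularizers lead to splines with free knots. For the total variation $\TV^{(N)}(f)=\|\D^Nf\|_\M$ and $M\ge N$, there is an optimal spline of degree $N-1$ with at most $M-N$ knots \cite{FJ,MG,UFW}. For $\|\D^kf\|_{L_\infty}$, Karlin's theorem provides an optimal perfect spline of degree $k$ with at most $M-k-1$ knots \cite{Karlin75,deBoor74}. The first result has been generalized to abstract convex regularizers \cite{Boyer,BC}. Such theorems bound the number of atoms by the number of linear measurements. They give no knot count when a derivative is also bounded at every point, since this amounts to infinitely many constraints.

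\subsection{Lipschitz-Constrained Regression}
Aziznejad, Debarre, and Unser \cite{ADU} combined the penalty $\TV^{(2)}$, which favors simple models, with a bound on the Lipschitz constant, which certifies stability. They proved that the extreme points of the solution set are linear splines with at most $M-2$ knots \cite[Theorem 3]{ADU}, and they showed how to compute a sparsest solution. Unser, Goujon, and Ducotterd extended the theorem to arbitrary lower and upper bounds on the slope \cite[Theorem 2]{UGD}. Related results on sparsest piecewise-linear interpolation appear in \cite{DDUF,NN}.

The proofs in \cite{ADU,UGD} rely on a property of order two: an interpolant of least $\TV^{(2)}$ also has the least Lipschitz constant, so the constraint can be dropped once the fitted values are known. This property is lost for smoother models. For instance, the interpolant of three noncollinear points with least $\TV^{(3)}$ is a parabola, which is not Lipschitz continuous. We know of no earlier representer theorem for the constrained problem beyond order two.

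\subsection{Our Contributions}
We study the penalty $\TV^{(N)}$ under the constraint $\|\D^kf\|_{L_\infty}\le\Lb$, for all $1\le k<N$. The setting of \cite{ADU,UGD} is $(N,k)=(2,1)$. The answer is governed by the gap $r=N-k$. For any $M\ge k+2$ sites, the number of knots of a sparsest solution is, in the worst case,
\begin{equation}\label{eq:count}
r\,(M-k-1)\quad\text{if } r\le3,\qquad\qquad+\infty\quad\text{if } r\ge4 .
\end{equation}
We also prove a weaker representer theorem that holds for every gap, in which the number of knots may grow logarithmically with the distance to the data.

Several of our tools are standard. Dual certificates are the usual way to locate knots \cite{DP,DDUF}. The Gaussian smoothing of B-splines comes from the theory of total positivity \cite{Karlin68} and is used in de Boor's proof of Karlin's theorem \cite{deBoor74}. Our decay estimate uses Widman's hole-filling technique \cite{Widman}. The new ingredient is an analysis of how the knots interlace with the points at which the constraint is active.

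\subsection{Connection to Neural Networks}
Training a univariate two-layer ReLU network with weight decay amounts to $\TV^{(2)}$ regularization \cite{Savarese}, and powers of the ReLU correspond in the same way to $\TV^{(N)}$ \cite{PN}. For the ReLU, the equivalence persists under a Lipschitz constraint \cite[Proposition 1]{ADU}. Our results show that it also persists for the squared and the cubed ReLU. For higher powers, the optimal values still agree, but there may be no optimal network.

\subsection{Outline}
Section~\ref{sec:prelim} collects the background material. The representer theorem and its consequence for neural networks are stated in Section~\ref{sec:main}. Section~\ref{sec:sparse} presents the interpolation result behind the upper bound in \eqref{eq:count}, and Section~\ref{sec:examples} discusses examples. The proofs of the main results are in the appendices.

\section{Mathematical Preliminaries}\label{sec:prelim}
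Throughout, $1\le k<N$ and $M\ge k+1$ are integers, and
\[
r=N-k,\qquad n=M-k .
\]

\subsection{Higher-Order Total Variation}
We write $\D$ for the weak derivative and $\M(\R)$ for the space of finite signed measures, with total-variation norm $\|\cdot\|_\M$. The space $\BV^{(N)}(\R)$ consists of the functions with $\TV^{(N)}(f)=\|\D^Nf\|_\M<\infty$. The points of $\supp\D^Nf$ are the \emph{knots} of $f$. If every bounded interval contains finitely many knots, then $f$ is a \emph{spline} of degree $N-1$, and the components of the complement of the knots are its \emph{pieces}. A measure has \emph{constant sign} on an interval if its restriction is nonnegative or nonpositive.

\subsection{Lipschitz Constant}
Let $L^{(k)}(f)=\|\D^kf\|_{L_\infty}$. This is the Lipschitz constant of $f^{(k-1)}$. If $\TV^{(N)}(f)$ and $L^{(k)}(f)$ are finite, then $g=\D^kf$ belongs to
\[
\X_r=\{g\in L_\infty(\R):\ \D^rg\in\M(\R)\},
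\]
and there is a polynomial $P$ of degree less than $k$ such that
\begin{equation}\label{eq:taylor}
f(x)=P(x)+\int_{x_1}^x\frac{(x-t)^{k-1}}{(k-1)!}\,g(t)\dd t .
\end{equation}
We also call the points of $\supp\D^rg$ the knots of $g$. We take $g^{(r-1)}$ to be right-continuous. For $r\ge2$, the function $g$ is of class $C^{r-2}$. We set $\mathcal B=\{g\in\X_r:\|g\|_{L_\infty}\le\Lb\}$.

\begin{lemma}\label{lem:basic}
Let $g\in\X_r$ and $\nu=\D^rg$.
\begin{enumerate}
\item For every open interval $I$ of length $h$ and $0\le j\le r-1$,
\begin{equation}\label{eq:LK}
\sup_I|g^{(j)}|\le C_r\big(h^{-j}\|g\|_{L_\infty}+h^{r-1-j}|\nu|(I)\big).
\end{equation}
In particular, $g^{(j)}$ tends to zero at $\pm\infty$ for $1\le j\le r-1$.
\item If $\nu$ has constant sign on $(b,\infty)$, then, for $t>b$ and $1\le j\le r-1$,
\begin{equation}\label{eq:tail}
g^{(j)}(t)=\frac{(-1)^{r-j}}{(r-j-1)!}\int_{(t,\infty)}(u-t)^{r-j-1}\dd\nu(u).
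\end{equation}
In particular, $|g^{(j)}|$ is nonincreasing on $(b,\infty)$.
\item Every sequence $(g_i)$ in $\mathcal B$ with bounded $\|\D^rg_i\|_\M$ has a subsequence that converges weak* in $L_\infty(\R)$ to a member of $\mathcal B$. Both $\|\D^r\cdot\|_\M$ and the number of knots are lower semicontinuous for this convergence.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $Q$ be the Taylor polynomial of $g$ of degree $r-1$ at a point of $I$. Then $|(g-Q)^{(j)}|\le h^{r-1-j}|\nu|(I)$ on $I$, and Markov's inequality for $Q$ gives \eqref{eq:LK}. The decay follows by sending $I$ to infinity and then letting $h\to\infty$. Repeated integration from $+\infty$, with Tonelli's theorem, gives \eqref{eq:tail}. Item 3 follows from the Banach--Alaoglu theorem, because $\D^rg_i$ converges in the sense of distributions and any $K$ knots of the limit are detected by $K$ test functions with disjoint supports.
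\end{proof}

\subsection{B-Splines}\label{sec:bsplines}
For $1\le j\le n$, let $B_j$ be the B-spline of degree $k-1$ with knots $x_j,\dots,x_{j+k}$ and unit integral. It is positive on $(x_j,x_{j+k})$ and vanishes outside the closure of this interval. The divided differences of $f$ are given by
\[
k!\,[x_j,\dots,x_{j+k}]f=\int_\R B_j\,g,\qquad g=\D^kf .
\]
We call these $n$ numbers the \emph{moments} of $g$. If $\tilde g$ has the same moments as $g$, then exactly one $k$-fold primitive of $\tilde g$ agrees with $f$ at all the sites, and it depends affinely on $\tilde g$.

We use three classical facts \cite{Karlin68,deBoorBook}. The first two hold for consecutive B-splines of any degree and points $t_1<t_2<\cdots$.
\begin{itemize}
\item[(B1)] The matrix $(B_i(t_l))$ is totally nonnegative, so multiplication by it or by its transpose does not increase the number of sign changes of a vector. In particular, a combination of $n$ B-splines has at most $n-1$ sign changes.
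\item[(B2)] (Schoenberg--Whitney.) A square matrix $(B_{j+i}(t_l))_{i,l=1}^q$ is invertible if each $t_i$ is interior to the support of $B_{j+i}$.
\item[(B3)] Convolution with a Gaussian does not increase the number of sign changes of a bounded, piecewise-continuous function.
\end{itemize}

\section{Lipschitz-Constrained Learning at Arbitrary Order}\label{sec:main}

\subsection{Representer Theorem}
We assume that each $E(\cdot,y_m):\R\to\R$ is convex and coercive. For $\lambda,\Lb>0$, we consider
\begin{equation}\label{eq:P}
\V=\argmin_{f\in\BV^{(N)}(\R)}J(f)\quad\text{s.t.}\quad L^{(k)}(f)\le\Lb,
\qquad J(f)=\sum_{m=1}^ME\big(f(x_m),y_m\big)+\lambda\TV^{(N)}(f),
\end{equation}
and we denote the optimal value by $J^*$. The \emph{quadratic loss} is $E(z,y)=\frac12(z-y)^2$.

\begin{theorem}\label{thm:main}
Let $r=N-k$. The following holds for any sites $x_1<\dots<x_M$.
\begin{enumerate}
\item\label{it:all} The set $\V$ is nonempty, convex, and compact for locally uniform convergence. Each of its extreme points is a spline of degree $N-1$ that has $O(\log T)$ knots in $[-T,T]$ as $T\to\infty$.
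\item\label{it:upper} If $r\le3$, then every extreme point has finitely many knots, and $\V$ contains a spline with at most
\[
r\,(M-k-1)
\]
knots. If $r=1$, then every extreme point satisfies this bound.
\item\label{it:lower} The bound is sharp. For the quadratic loss and every $\Lb$, there are labels such that, for all sufficiently small $\lambda$, every member of $\V$ has at least $r(M-k-1)$ knots.
\item\label{it:fail} Let $r\ge4$ and $M\ge k+2$. Take the quadratic loss and any $\lambda$, and put $y_m^0=x_m^{k+1}/(k+1)!$. If $\Lb$ is sufficiently large and $\sum_m(y_m-y_m^0)^2\le\Lb^{2-r}$, then the knots of every member of $\V$ form an unbounded set. In particular, no spline with finitely many knots is optimal.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:main} is proved in Appendix~\ref{app:main}. For $(N,k)=(2,1)$, Items \ref{it:all} and \ref{it:upper} give back the description of the extreme points in \cite[Theorem 3]{ADU}. Two-sided bounds $\alpha\le\D^kf\le\beta$, as in \cite{UGD}, are covered too: subtracting $\frac{\alpha+\beta}{2}\,x^k/k!$ from $f$ makes them symmetric and only translates the loss.

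For $r=1$, the bound equals $M-N$, which is the count of the unconstrained problem. For $r=2$ and $r=3$, the constraint multiplies the worst-case number of knots per sample by $r$. The reason is that $\D^kf$ needs $r$ knots to pass quickly from one bound to the other. Item~\ref{it:upper} says that optimality never requires more than this, and Item~\ref{it:fail} says that the pattern stops at $r=3$. The failure occurs for a set of labels with nonempty interior, so it cannot be removed by assuming that the data are generic.

\subsection{Connection to Neural Networks}
Following \cite{PN}, we consider networks of width $K$ and their weight-decay term,
\[
f_\theta(x)=Q(x)+\sum_{i=1}^K\frac{v_i\,\mathrm{ReLU}(w_ix-b_i)^{N-1}}{(N-1)!},
\qquad \mathrm R(\theta)=\frac12\sum_{i=1}^K\big(|v_i|^2+|w_i|^{2N-2}\big).
\]
The skip connection $Q$ is a trainable polynomial of degree less than $N$. The optimal training cost at width $K$ is
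\[
J_K=\inf_\theta\Big\{\sum_{m=1}^ME\big(f_\theta(x_m),y_m\big)+\lambda\mathrm R(\theta):\ L^{(k)}(f_\theta)\le\Lb\Big\}.
\]

\begin{proposition}\label{prop:NN}
There are $c>0$, depending only on $N$, and $C>0$, depending on the problem, such that
\[
J^*\le J_K\le J^*+C\mathrm e^{-cK}\qquad\text{for all }K .
\]
If $r\le3$, then $J_K=J^*$ for all $K\ge r(M-k-1)$, and this value is attained. In the setting of Item~\ref{it:fail} of Theorem~\ref{thm:main}, one has $J_K>J^*$ for all $K$, so every feasible network is strictly outperformed by a wider one.
\end{proposition}

Appendix~\ref{app:NN} contains the proof.

\section{Sparsifying an Arbitrary Interpolant}\label{sec:sparse}
The upper bound of Theorem~\ref{thm:main} comes from a statement that involves no loss function.

\begin{theorem}\label{thm:interp}
Let $r=N-k\le3$ and let $f_0\in\BV^{(N)}(\R)$ satisfy $L^{(k)}(f_0)<\infty$. Then there is a spline $f$ of degree $N-1$ with at most $r(M-k-1)$ knots such that
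\[
f(x_m)=f_0(x_m)\ \ (1\le m\le M),\qquad \TV^{(N)}(f)\le\TV^{(N)}(f_0),\qquad L^{(k)}(f)\le L^{(k)}(f_0).
\]
\end{theorem}

We prove this in Appendix~\ref{app:interp}. The knot bound therefore applies to any criterion that depends on the samples and is nondecreasing in the two seminorms, as soon as it has a minimizer for which both are finite. This includes exact interpolation, nonconvex losses, and formulations in which $L^{(k)}$ is a penalty. If $f_0\in\V$, then also $f\in\V$. Hence, by Items \ref{it:lower} and \ref{it:fail} of Theorem~\ref{thm:main}, the count is optimal, and no finite count is valid when $r\ge4$ and $M\ge k+2$.

\section{Examples and Discussion}\label{sec:examples}

\subsection{The Ordinary Lipschitz Constraint}
For $k=1$ and $M\ge3$, the worst-case size of a sparsest solution is as follows.
\begin{center}
\begin{tabular}{lcccc}
\hline
Penalty & $\TV^{(2)}$ & $\TV^{(3)}$ & $\TV^{(4)}$ & $\TV^{(N)}$, $N\ge5$\\
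Degree & 1 & 2 & 3 & $\ge4$\\
Knots & $M-2$ \cite{ADU} & $2(M-2)$ & $3(M-2)$ & $+\infty$\\
\hline
\end{tabular}
\end{center}
The last entry is already attained by the three points $(-1,\frac12)$, $(0,0)$, $(1,\frac12)$, for every sufficiently large $\Lb$.

\subsection{Nature of the Failure}
When $r\ge4$, the derivative $\D^kf$ may keep oscillating beyond the data. This is reminiscent of chattering in the time-optimal control of state-constrained integrator chains, which also first occurs at order four \cite{Wang}. There, the switches accumulate in finite time. Here, by Item~\ref{it:all}, the knots of an extreme solution accumulate only at infinity.

A bounded domain does not restore a bound in terms of $M$. Take the data of Item~\ref{it:fail}, and impose the penalty and the constraint on $(-T,T)$ only. The optimal value is then at most $J^*$. If these problems had solutions with at most $K$ knots along a sequence $T\to\infty$, the compactness argument of Lemma~\ref{lem:basic} would give a member of $\V$ with at most $K$ knots. The least number of knots of a solution therefore tends to infinity with $T$.

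\section{Conclusion}
The representer theorem for total-variation regression under a derivative bound holds with finitely many knots exactly when the order of the penalty exceeds that of the constraint by at most three. In that range, we have found the exact worst-case number of knots. Outside it, the extreme solutions are still splines, and finite networks approach the optimal cost exponentially fast. Our counts are worst-case results. We have not addressed the computation of a sparsest solution for given data, which is done in \cite{ADU} for $(N,k)=(2,1)$.

\appendix

\section{Optimality Conditions}\label{app:dual}
In this appendix, $r\ge2$ and $p\in L_1(\R)$. We say that $g$ is \emph{$p$-optimal} if it minimizes $\|\D^rg\|_\M-\int pg$ over $\mathcal B$. We always write $\nu=\D^rg$, and we denote the positive and negative parts of a measure by the superscripts $\pm$.

\begin{lemma}\label{lem:dual}
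If $g$ is $p$-optimal, then there are $\eta\in\X_r$ and $\mu\in\M(\R)$ such that
\begin{equation}\label{eq:cert}
(-1)^r\D^r\eta=p-\mu,\qquad|\eta|\le1,\qquad\eta=\pm1\text{ on }\supp\nu^\pm,\qquad g=\pm\Lb\text{ on }\supp\mu^\pm .
\end{equation}
Moreover,
\begin{equation}\label{eq:pair}
\int p\varphi=\int\eta\dd(\D^r\varphi)+\int\varphi\dd\mu\qquad\text{for all }\varphi\in\X_r .
\end{equation}
\end{lemma}
\begin{proof}
Define $\gamma$ by $\gamma\Lb=\int pg-\|\nu\|_\M$. Comparison with $0$ shows that $\gamma\ge0$. Comparison with $\Lb\varphi/\|\varphi\|_{L_\infty}$ shows that
\[
\int p\varphi\le\|\varphi^{(r)}\|_{L_1}+\gamma\|\varphi\|_{L_\infty}\qquad\text{for all }\varphi\in C_c^\infty(\R).
\]
We apply the Hahn--Banach theorem to the subspace of pairs $(\varphi^{(r)},\varphi)$ of $L_1(\R)\times C_0(\R)$. It yields $\eta\in L_\infty(\R)$ and $\mu\in\M(\R)$, with $\|\eta\|_{L_\infty}\le1$ and $\|\mu\|_\M\le\gamma$, such that \eqref{eq:pair} holds for test functions. This is the equation in \eqref{eq:cert}. Hence $\eta\in\X_r$, and $\eta$ is continuous.

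By mollification, \eqref{eq:pair} extends to the compactly supported members of $\X_r$. For a general $\varphi\in\X_r$, apply it to $\varphi\,\chi(\cdot/R)$, where $\chi\in C_c^\infty(\R)$ equals $1$ on $[-1,1]$. The terms of the Leibniz formula in which $\chi$ is differentiated contribute at most
\[
C\sum_{j=0}^{r-1}R^{1+j-r}\sup_{|t|\ge R}|\varphi^{(j)}(t)| .
\]
This tends to zero by Lemma~\ref{lem:basic}, which proves \eqref{eq:pair}. The choice $\varphi=g$ gives
\[
\|\nu\|_\M+\gamma\Lb=\int\eta\dd\nu+\int g\dd\mu\le\|\nu\|_\M+\Lb\|\mu\|_\M\le\|\nu\|_\M+\gamma\Lb .
\]
Equality holds throughout. Since $\eta$ and $g$ are continuous, the support conditions follow.
\end{proof}

We call an open interval \emph{regular} if $\nu$ has constant sign on it and $g$ is constant or strictly monotone on it. In the strictly monotone case, $|g|<\Lb$ and hence $\mu=0$ on the interval.

\begin{lemma}\label{lem:regular}
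Let $g$ be $p$-optimal, with $\eta$ and $\mu$ as above.
\begin{enumerate}
\item An open interval on which $\nu$ has constant sign can be cut into at most $3^{r-1}$ regular intervals. Every bounded open interval can be cut into finitely many.
\item At an isolated knot, $\eta'$ is continuous and vanishes.
\end{enumerate}
\end{lemma}
\begin{proof}
If $\nu$ has constant sign, then $g^{(r-1)}$ is monotone. We can thus cut the interval into at most three open intervals on each of which $g^{(r-1)}$ is positive, zero, or negative. On each of these, $g^{(r-2)}$ is monotone. Repeating the argument down to $g'$ proves the first claim. Next, $\nu$ has constant sign on any interval on which the oscillation of $\eta$ is less than $2$. The second claim thus follows from the continuity of $\eta$.

A knot $t$ is an extremum of $\eta$, so it suffices for Item 2 to prove that $\eta'$ is continuous at $t$. This is automatic if $r\ge3$. If $r=2$, the jump of $\eta'$ at $t$ is $-\mu(\{t\})$. Suppose that $\mu(\{t\})>0$. Then $g(t)=\Lb$ is a maximum, so $\nu(\{t\})<0$ and $\eta(t)=-1$. But $\eta'$ cannot jump downward at a minimum of $\eta$. The case $\mu(\{t\})<0$ is symmetric.
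\end{proof}

\section{Proof of Theorem \ref{thm:interp}}\label{app:interp}
We begin with two counting lemmas.

\begin{lemma}\label{lem:count}
Let $r\in\{2,3\}$, and let $p\in L_1(\R)$ be real analytic on $\R$ with at most $S$ sign changes. Then every $p$-optimal $g$ has at most $rS$ knots.
\end{lemma}
\begin{proof}
We may assume that $g$ has a knot. Then $p\not\equiv0$, since otherwise $\nu=0$. On a regular interval on which $g$ is not constant, $\eta^{(r)}=(-1)^rp$. There, $\eta$ coincides with a nonconstant function that is analytic on $\R$, so $|\eta|=1$ at only finitely many points of any bounded subinterval. By Lemma~\ref{lem:regular}, $g$ is a spline. Being bounded, it is constant on any unbounded piece.

{\bf Case $r=2$:} Let $(a,b)$ be a piece on which $g$ has nonzero slope. It is bounded, and $\mu=0$ on it. By Lemma~\ref{lem:regular}, $\int_a^bp=\eta'(b)-\eta'(a)=0$, so $p$ changes sign in $(a,b)$. There are thus at most $S$ such pieces. Every knot is an endpoint of one of them, which gives at most $2S$ knots.

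{\bf Case $r=3$:} The function $v=\eta'$ is continuous, vanishes at the knots, and satisfies $\D^2v=\mu-p$.

\emph{Step 1: Cells.} Call a piece \emph{flat} if it is unbounded or if $|g|\equiv\Lb$ on it. Any other piece is bounded and contains at most one point where $|g|=\Lb$, because $g$ is a polynomial of degree at most two there. Away from that point, $v''=-p$. Hence $v$ has finitely many zeros in such a piece. We cut every nonflat piece at the sign changes of $v$. The resulting open intervals and the flat pieces are called \emph{cells}. The family of cells is locally finite, $g''$ is constant on each cell, and $v$ vanishes at all their endpoints.

We give each cell $(a,b)$ a sign $s\in\{-1,1\}$ such that
\begin{equation}\label{eq:sign}
\eta(a)=-s\ \text{ if $a$ is a knot},\qquad\eta(b)=s\ \text{ if $b$ is a knot}.
\end{equation}
For a nonflat cell, we take the sign of $v$. Then \eqref{eq:sign} holds because $s\eta$ is strictly increasing on the cell and $|\eta|\le1$. For an unbounded cell, we use \eqref{eq:sign} as the definition. For a bounded flat cell, we take $s=-g/\Lb$. Indeed, if $g\equiv\Lb$ on $(a,b)$, then $g''<0$ on both adjacent pieces, so $\nu(\{a\})>0>\nu(\{b\})$; the other case is symmetric.

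Consecutive cells have opposite signs. This follows from \eqref{eq:sign} at a knot and from the construction elsewhere. Moreover, at the right endpoint of a cell of sign $s$, the jump of $sg''$ is positive if this endpoint is a knot, and zero otherwise.

We call a cell of sign $s$ \emph{blocked} if it is flat or contains a point where $g=-s\Lb$. The other cells are \emph{free}.

\emph{Step 2: A free cell of sign $s$ contains a point where $sp>0$.} On such a cell, $s\mu\ge0$ by \eqref{eq:cert}. If $sp\le0$ throughout, then $sv$ would be convex. This is impossible, because $sv$ vanishes at both endpoints and is positive somewhere between them.

\emph{Step 3: A blocked cell with a finite right endpoint is followed by two free cells.} On a blocked cell of sign $s$, the derivative $g'$ has a zero and $sg''\ge0$. Therefore,
\begin{equation}\label{eq:ends}
sg'\le0\ \text{ at its left endpoint},\qquad sg'\ge0\ \text{ at its right endpoint},
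\end{equation}
whenever these are finite. If $g''=0$ on the cell, then the cell is a flat piece and its right endpoint is a knot. In all cases, it follows that $sg''>0$ on the next cell. That cell is thus bounded, and $sg'>0$ on it and at its right endpoint. It is free, since $g'$ has no zero in it. The cell after it has sign $s$ and violates the first inequality in \eqref{eq:ends}, so it is free too.

\emph{Step 4: Counting.} Consider the maximal runs of consecutive free cells, and let $\ell_1,\ell_2,\dots$ be their lengths. By Step 2, $p$ has at least $\ell_i-1$ sign changes within the $i$th run. The runs are disjoint, so they are finite and $\sum_i(\ell_i-1)\le S$. Free cells are bounded, so each run is preceded by a blocked cell, and Step 3 gives $\ell_i\ge2$. Step 3 also shows that no two blocked cells are adjacent. Every knot is therefore an endpoint of a free cell, and the number of knots is at most
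\[
\sum_i(\ell_i+1)\le3\sum_i(\ell_i-1)\le3S.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:step}
Let $r=1$, let $\mathcal C$ be the set of members of $\mathcal B$ with prescribed moments, and let $\mathcal S$ be the set of minimizers of $\|\D g\|_\M$ over $\mathcal C$. Then every extreme point of $\mathcal S$ is a step function with at most $n-1$ jumps.
\end{lemma}
\begin{proof}
Let $g$ be an extreme point of $\mathcal S$. Observe that there is no $w\ne0$ such that
\begin{equation}\label{eq:split}
g\pm w\in\mathcal C\qquad\text{and}\qquad\|\D(g+w)\|_\M+\|\D(g-w)\|_\M=2\|\D g\|_\M ,
\end{equation}
because both functions $g\pm w$ would then belong to $\mathcal S$.

{\bf Finitely Many Jumps:} Let $\phi\in C^1(\R)$ with $\phi(\pm\Lb)=0$. For small $\epsilon$, the maps $u\mapsto u\pm\epsilon\phi(u)$ are increasing bijections of $[-\Lb,\Lb]$. The increments of $g\pm\epsilon\,\phi\circ g$ thus have the same signs as those of $g$, and their variations add up to $2\|\D g\|_\M$. If the right-continuous function $g$ took infinitely many values, the functions $\phi\circ g$ would form an infinite-dimensional space. A nonzero one would have vanishing moments, and $w=\epsilon\,\phi\circ g$ would satisfy \eqref{eq:split}. Hence $g$ takes finitely many values. Since its variation is finite, it has finitely many jumps.

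{\bf Number of Jumps:} Suppose that $g$ has more than $n$ pieces. Say that $B_j$ \emph{meets} a block of consecutive pieces if $(x_j,x_{j+k})$ intersects one of them. Call the block \emph{deficient} if it has more pieces than there are B-splines that meet it. The block of all pieces is deficient. Let $I_0,\dots,I_q$ be a shortest deficient block, with $q\ge0$, and let $t_1<\dots<t_q$ be the jumps that separate its pieces.

By minimality, exactly $q$ B-splines meet this block. They are consecutive, say $B_{j+1},\dots,B_{j+q}$. For $1\le i\le q$, at least $i$ of them meet $I_0,\dots,I_{i-1}$, which gives $x_{j+i}<t_i$. At least $q-i+1$ of them meet $I_i,\dots,I_q$, which gives $t_i<x_{j+i+k}$. By (B2), the matrix $(B_{j+i}(t_l))$ is invertible. Up to nonzero column factors, it is the Jacobian of these $q$ moments with respect to $t_1,\dots,t_q$. The other moments do not depend on the restriction of $g$ to the block.

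Suppose that $|g|=\Lb$ on some $I_l$. Moving the value on $I_l$ slightly toward zero strictly decreases $\|\D g\|_\M$, because $g$ is not constant. By the implicit-function theorem, the moments can be restored by moving $t_1,\dots,t_q$ slightly. (If $q=0$, they have not changed.) This affects neither the variation nor the range, and so contradicts the minimality of $\|\D g\|_\M$.

Hence $|g|<\Lb$ on the whole block. Some nonzero combination of the $q+1$ indicator functions of $I_0,\dots,I_q$ has vanishing moments. A small multiple $w$ of it satisfies \eqref{eq:split}, which is again a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:interp}]
Put $g_0=\D^kf_0$ and $\Lb=L^{(k)}(f_0)$, which we may assume to be positive. By Section~\ref{sec:bsplines}, it suffices to find $g\in\mathcal B$ with the moments of $g_0$, with $\|\D^rg\|_\M\le\|\D^rg_0\|_\M$, and with at most $r(n-1)$ knots.

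If $r=1$, prescribe the moments of $g_0$ in Lemma~\ref{lem:step}. By Lemma~\ref{lem:basic}, the convex set $\mathcal S$ is nonempty and weak*-compact. The Krein--Milman theorem provides an extreme point, which has the required properties.

Let $r\in\{2,3\}$, and let $B_j^\epsilon$ be the convolution of $B_j$ with the centered Gaussian density of variance $\epsilon$. By Lemma~\ref{lem:basic}, the functional
\[
\|\D^rg\|_\M+\frac1{2\epsilon}\sum_{j=1}^n\Big(\int(g-g_0)B_j^\epsilon\Big)^2
\]
has a minimizer $g_\epsilon$ in $\mathcal B$. The first term is convex and the second is differentiable. Therefore, $g_\epsilon$ is $p_\epsilon$-optimal for
\[
p_\epsilon=\frac1\epsilon\sum_{j=1}^n\Big(\int(g_0-g_\epsilon)B_j^\epsilon\Big)B_j^\epsilon .
\]
This function is integrable and real analytic. By (B1) and (B3), it has at most $n-1$ sign changes. Lemma~\ref{lem:count} shows that $g_\epsilon$ has at most $r(n-1)$ knots.

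Comparison with $g_0$ gives $\|\D^rg_\epsilon\|_\M\le\|\D^rg_0\|_\M$ and $\int(g_\epsilon-g_0)B_j^\epsilon=O(\sqrt\epsilon)$. Since $B_j^\epsilon\to B_j$ in $L_1(\R)$, any weak* limit $g$ of $g_\epsilon$ along a sequence $\epsilon\to0$ has the moments of $g_0$. It has the other two properties by Lemma~\ref{lem:basic}.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}
\begin{proof}
{\bf Existence and the Knot Bound:} The function $0$ is feasible. Along a feasible sequence with bounded cost, the samples and the seminorms are bounded. Since $M\ge k$, so are the polynomials in \eqref{eq:taylor}. By Lemma~\ref{lem:basic} and \eqref{eq:taylor}, a subsequence converges locally uniformly to a feasible function, and $J$ is lower semicontinuous along it. Hence $\V$ is nonempty and compact. It is convex because the problem is. If $r\le3$, Theorem~\ref{thm:interp} turns any solution into one with at most $r(M-k-1)$ knots.

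Let $r=1$ and let $f$ be an extreme point of $\V$. Then $\D^kf$ is an extreme point of the set $\mathcal S$ associated with its own moments. By Lemma~\ref{lem:step}, $f$ has at most $M-k-1$ knots. This proves Items \ref{it:all} and \ref{it:upper} for $r=1$.

{\bf Linearization:} Let $r\ge2$, $f\in\V$, and $g=\D^kf$. We freeze the polynomial in \eqref{eq:taylor}. The loss is then a finite convex function of $M$ integrals of $g$ against bounded functions supported in $[x_1,x_M]$. By the sum rule for subdifferentials, $g$ is $p$-optimal for a linear combination $p$ of these functions. In particular,
\begin{equation}\label{eq:psupp}
p=0\quad\text{outside }[x_1,x_M].
\end{equation}
We let $\eta$ and $\mu$ be given by Lemma~\ref{lem:dual}. All the arguments below for $(x_M,\infty)$ apply to $(-\infty,x_1)$ by reflection.

{\bf Item \ref{it:all}:} Let $r\ge2$ and let $f$ be an extreme point of $\V$. We first claim that
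\begin{equation}\label{eq:few}
\text{a regular interval $I$ that contains no site contains at most $N$ knots.}
\end{equation}
Otherwise, $g$ is strictly monotone on $I$, and there are disjoint compact intervals $A_0,\dots,A_N\subset I$ with $\nu(A_i)\ne0$. Some nonzero measure $\omega=\sum_ic_i\,\nu|_{A_i}$ annihilates the polynomials of degree less than $N$. The function
\[
w(x)=\int\frac{(x-t)_+^{N-1}}{(N-1)!}\dd\omega(t)
\]
is then supported in a compact subinterval of $I$, on which $\max|g|<\Lb$. For small $\epsilon$, the functions $f\pm\epsilon w$ are feasible and have the same samples as $f$. They also have the same $\TV^{(N)}$, because $\nu\pm\epsilon\omega$ has the sign of $\nu$ on $I$ and $\omega(I)=0$. This contradicts extremality and proves \eqref{eq:few}. By Lemma~\ref{lem:regular}, $f$ is a spline.

To count the distant knots, we translate so that $x_M=0$ and set
\[
e(T)=|\nu|([T,\infty))+\Lb\,|\mu|([T,\infty)),\qquad T\ge0 .
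\]
In the rest of this step, $C$ denotes constants that depend only on $r$. For $h>0$, take a smooth $\chi$ with values in $[0,1]$ that equals $0$ on $(-\infty,T]$ and $1$ on $[T+h,\infty)$, with $|\chi^{(i)}|\le Ch^{-i}$ for $i\le r$. By \eqref{eq:cert} and \eqref{eq:psupp}, the identity \eqref{eq:pair} for $\varphi=\chi g$ reads
\[
\int\chi\dd|\nu|+\Lb\int\chi\dd|\mu|=-\sum_{j=0}^{r-1}\binom rj\int\eta\,g^{(j)}\chi^{(r-j)} .
\]
We bound the right-hand side by \eqref{eq:LK} on $(T,T+h)$ and obtain
\[
e(T+h)\le C\big(\Lb h^{1-r}+e(T)-e(T+h)\big).
\]
Thus $e(T+h)\le\vartheta e(T)+\Lb h^{1-r}$ with $\vartheta=C/(C+1)<1$. Choose $\rho\in(0,1)$ with $\vartheta\rho^{1-r}<1$. Iterating the inequality $e(t)\le\vartheta e(\rho t)+\Lb((1-\rho)t)^{1-r}$, and using that $e$ is bounded, we get
\[
e(t)\le C\Lb\,t^{1-r},\qquad t>0 .
\]
Now \eqref{eq:LK}, applied to $\eta$, gives $|\eta'|\le C/T$ on $(T,2T)$. This interval can therefore be cut into at most $C$ intervals on which $\nu$ has constant sign. By Lemma~\ref{lem:regular} and \eqref{eq:few}, there is a constant $C_N$, depending only on $N$, such that
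\begin{equation}\label{eq:dyadic}
[x_M+T,\,x_M+2T]\ \text{ contains at most $C_N$ knots, for every }T>0 .
\end{equation}
Summation over dyadic intervals completes the proof of Item~\ref{it:all}.

{\bf Item \ref{it:upper}:} It remains to show that an extreme point has finitely many knots when $r\in\{2,3\}$. By Lemma~\ref{lem:regular} and \eqref{eq:few}, it suffices to show that $\nu$ has constant sign near $+\infty$. Call a bounded piece $(a,b)\subset(x_M,\infty)$ a \emph{switch} if $\eta(a)=-\eta(b)$. Recall that $\eta'(a)=\eta'(b)=0$.

If $r=2$, then $g$ is affine on $(a,b)$, so $\mu$ has constant sign there. Hence $\eta'$ is monotone on $(a,b)$ and vanishes identically. There is thus no switch.

Let $r=3$ and let $(a,b)$ be a switch with $\eta(b)=s$. Then $s\eta'$ is positive somewhere in $(a,b)$, so it is not convex. Since $\D^2\eta'=\mu$ there, $g$ takes the value $-s\Lb$ in $(a,b)$. In particular, $g'$ has a zero in every switch. Moreover, $sg''\ge0$ on $(a,b)$ and $sg'(b)\ge0$. It follows that $sg''>0$ and $sg'>0$ from $b$ up to the next knot at which $\eta=-s$, if there is one. The piece that ends at that knot would be a switch in which $g'$ has no zero. Hence there is no such knot, and $\nu$ has constant sign on $(b,\infty)$.

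{\bf Item \ref{it:lower}:} By (B2), some $p\in\mathrm{span}\{B_j\}$ takes the value $(-1)^j$ at $(x_j+x_{j+k})/2$ for $1\le j\le n$. After a small perturbation of its coefficients, $p$ vanishes identically on no interval $(x_m,x_{m+1})$. It then has finitely many zeros in $[x_1,x_M]$, and the step function $g_0=\Lb\operatorname{sgn}p$ has $n-1$ jumps between $-\Lb$ and $\Lb$ in $(x_1,x_M)$. Let the labels be the samples of a $k$-fold primitive of $g_0$.

Suppose that, along a sequence $\lambda\to0$, there are solutions $f_\lambda$ with fewer than $r(n-1)$ knots. The mollifications of $g_0$ belong to $\mathcal B$, so $J^*\to0$ and the samples of $f_\lambda$ converge to the labels. The moments of $g_\lambda=\D^kf_\lambda$ thus converge to those of $g_0$. Since $|g_\lambda|\le\Lb$,
\[
\int|p|\,|g_0-g_\lambda|=\int p\,(g_0-g_\lambda)\to0 .
\]
Along a subsequence, $g_\lambda\to g_0$ almost everywhere in $[x_1,x_M]$.

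Take small disjoint neighborhoods of the $n-1$ jumps. Let $U$ be one of them, around the jump $\tau$. Choose $h>0$ and $\xi\in(0,1)$ such that the points $u_i=\tau+(i+\xi)h$, $-r\le i<r$, lie in $U$, are points of convergence, and are not knots of any $g_\lambda$. The forward differences $\Delta_h^rg_0(u_i)$, $-r\le i<0$, are the numbers $2\Lb\binom{r-1}{l}$, $0\le l<r$, with alternating signs. For small $\lambda$, the numbers
\[
\Delta_h^rg_\lambda(u_i)=h^r\int\tilde B_i\dd(\D^rg_\lambda),\qquad-r\le i<0,
\]
therefore alternate strictly as well. Here, $\tilde B_i$ is the B-spline of unit integral with knots $u_i,\dots,u_{i+r}$. By (B1), the weights of the knots of $g_\lambda$ in $U$ have at least $r-1$ sign changes and are not all zero. Each neighborhood thus contains at least $r$ knots, which is a contradiction.

{\bf Item \ref{it:fail}:} Let $f\in\V$ be arbitrary and $g=\D^kf$. The constants $C$ may now depend on $N$, $\lambda$, and the sites, but not on $\Lb$, the labels, or $f$.

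\emph{Step 1: Estimates near the data.} Fix $\phi\in C_c^\infty(\R)$ with $|\phi|\le1$ and $\phi(t)=t$ for $|t|\le\frac12$. For large $\Lb$, the function $\Lb\phi(\cdot/\Lb)\in\mathcal B$ has a $k$-fold primitive with samples $y_m^0$. Its $\TV^{(N)}$ is $\Lb^{2-r}\|\phi^{(r)}\|_{L_1}$. Hence $J^*\le C\Lb^{2-r}$, and so
\[
\|\nu\|_\M\le C\Lb^{2-r},\qquad|f(x_m)-y_m^0|^2\le C\Lb^{2-r}.
\]
Since $r\ge4$, we have $g\in C^2$, and we may use \eqref{eq:LK} with $h=\Lb$ and $j=2,3$. This gives
\begin{equation}\label{eq:small}
\|g''\|_{L_\infty}\le C\Lb^{-1},\qquad\|g'''\|_{L_\infty}\le C\Lb^{-2}.
\end{equation}
At some point of $[x_1,x_M]$, the function $g'=f^{(k+1)}$ equals $(k+1)!\,[x_1,\dots,x_{k+2}]f$, which tends to $1$ as $\Lb\to\infty$. By \eqref{eq:small}, $g'\ge\frac12$ on $[x_1,x_M]$ for large $\Lb$.

From now on, we assume for contradiction that $\supp\nu$ is bounded.

\emph{Step 2: The measure $\nu$ has constant sign on $(x_M,\infty)$.} Suppose not. Let $b$ be the largest knot, and let $a$ be the largest knot with $\eta(a)=-\eta(b)$. Then $x_M<a<b$, and $\nu$ has constant sign on $(a,\infty)$. By \eqref{eq:tail}, $|g'|$ is positive and nonincreasing on $(a,b)$. By continuity, $g'$ has no zero in $(a-\delta,b)$ for some $\delta\in(0,a-x_M)$. Thus $\mu=0$ on that interval. On $[b,\infty)$, the function $g$ is constant, so $\mu$ has constant sign there. By \eqref{eq:psupp}, $\D^r\eta$ has constant sign on $(a-\delta,\infty)$. Lemma~\ref{lem:basic}, now applied to $\eta$, shows that $|\eta'|$ is nonincreasing on this half-line. But $\eta'(a)=0$, since $a$ is an extremum of $\eta$. Hence $\eta$ is constant on $[a,\infty)$, which contradicts $\eta(a)=-\eta(b)$.

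\emph{Step 3: The two tails are incompatible.} By Step 2, \eqref{eq:tail}, and $g'(x_M)>0$, we have $g'\ge0$ and $g''\le0$ on $(x_M,\infty)$, and $|g''|$ is nonincreasing there. Consequently,
\[
\frac18\le\frac12\,g'(x_M)^2=\int_{x_M}^\infty g'\,|g''|\le|g''(x_M)|\int_{x_M}^\infty g'\le2\Lb\,|g''(x_M)| .
\]
Thus $g''(x_M)\le-1/(16\Lb)$. The same argument for $t\mapsto-g(-t)$ gives $g''(x_1)\ge1/(16\Lb)$. With \eqref{eq:small}, we obtain
\[
\frac1{8\Lb}\le g''(x_1)-g''(x_M)\le\frac{C\,(x_M-x_1)}{\Lb^{2}},
\]
which is false for large $\Lb$. The set of knots is therefore unbounded.
\end{proof}

\section{Proof of Proposition \ref{prop:NN}}\label{app:NN}
\begin{proof}
{\bf Networks and Splines:} We argue as in \cite{Savarese,PN}. A network of width $K$ is a spline with at most $K$ knots, and
\[
\TV^{(N)}(f_\theta)\le\sum_i|v_i|\,|w_i|^{N-1}\le\mathrm R(\theta).
\]
Conversely, a knot at $\tau$ with weight $a$ is realized at cost $|a|$ by $w=|a|^{1/(2N-2)}$, $v=\operatorname{sgn}(a)|a|^{1/2}$, and $b=w\tau$. Hence $J_K$ is the infimum of $J$ over the feasible splines with at most $K$ knots. It is attained, by Lemma~\ref{lem:basic} and the existence argument of Appendix~\ref{app:main}. All the claims now follow from Theorem~\ref{thm:main}, except for the exponential bound when $r\ge4$.

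{\bf Truncation:} Let $f$ be an extreme point of $\V$, which exists by the Krein--Milman theorem. Let $g=\D^kf$ and $T\ge2$. By \eqref{eq:dyadic}, the interval $(x_M+T,x_M+2T)$ contains an interval $I$ of length $T/(C_N+1)$ on which $g$ is a polynomial $Q$ of degree less than $r$. We cut $g$ off after a point of $I$ without leaving $\mathcal B$.

Rescale the variable so that $I=(-1,1)$. The polynomials $Q_\pm=\Lb\pm Q$ are nonnegative on $I$. We disregard either one if it vanishes identically. They have at most $2(r-1)$ complex zeros in total, so some $t_0\in[-\frac12,\frac12]$ is at distance at least $1/(4r)$ from all these zeros. Factorizing $Q_\pm$, we get, for $0<h<\frac12$,
\[
\Big|\frac{Q_\pm(t)}{Q_\pm(t_0)}-1\Big|\le(1+4rh)^{r-1}-1,\qquad t\in[t_0,t_0+h].
\]
Consider the B-splines of degree $r-1$ on the grid $t_0+h\mathbb Z$, normalized so that they sum to one. Those that are nonzero on $(t_0,t_0+h)$, say $\beta_1,\dots,\beta_r$, form a basis of the polynomials of degree less than $r$ on that interval. The norms of the coefficient functionals do not depend on $h$, and the constant $1$ has all its coefficients equal to $1$. For a small $h$ that depends only on $r$, the coefficients of $Q_\pm$ are therefore nonnegative. This means that $Q=\sum_ic_i\beta_i$ on $(t_0,t_0+h)$ with $|c_i|\le\Lb$.

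We replace $g$ by $\sum_ic_i\beta_i$ on $(t_0,\infty)$. The new function belongs to $\mathcal B$ and coincides with $g$ up to $t_0+h$. It has at most $r$ knots to the right of $t_0$. In the original variable, their total weight is $O(\Lb T^{1-r})$.

We do the same to the left of $x_1$. By \eqref{eq:dyadic}, the result is a feasible spline with the samples of $f$, with at most $A+2C_N\log_2T$ knots, and with cost at most $J^*+CT^{1-r}$, where $A$ and $C$ do not depend on $T$. The choice $T=2^{(K-A)/(2C_N)}$ proves the bound for large $K$. The remaining values of $K$ are covered by enlarging $C$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{ADU} S. Aziznejad, T. Debarre, and M. Unser, ``Sparsest univariate learning models under Lipschitz constraint,'' arXiv:2112.13542, 2021.
\bibitem{Boyer} C. Boyer, A. Chambolle, Y. De Castro, V. Duval, F. de Gournay, and P. Weiss, ``On representer theorems and convex regularization,'' \emph{SIAM J. Optim.}, vol. 29, 2019.
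\bibitem{BC} K. Bredies and M. Carioni, ``Sparsity of solutions for variational inverse problems with finite-dimensional data,'' \emph{Calc. Var. Partial Differential Equations}, vol. 59, 2020.
\bibitem{deBoor74} C. de Boor, ``A remark concerning perfect splines,'' \emph{Bull. Amer. Math. Soc.}, vol. 80, pp. 724--727, 1974.
\bibitem{deBoorBook} C. de Boor, \emph{A Practical Guide to Splines}, revised ed. Springer, 2001.
\bibitem{DDUF} T. Debarre, Q. Denoyelle, M. Unser, and J. Fageot, ``Sparsest piecewise-linear regression of one-dimensional data,'' \emph{J. Comput. Appl. Math.}, vol. 406, 2022.
\bibitem{DP} V. Duval and G. Peyr\'e, ``Exact support recovery for sparse spikes deconvolution,'' \emph{Found. Comput. Math.}, vol. 15, 2015.
\bibitem{FJ} S. D. Fisher and J. W. Jerome, ``Spline solutions to $L^1$ extremal problems in one and several variables,'' \emph{J. Approx. Theory}, vol. 13, 1975.
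\bibitem{Karlin68} S. Karlin, \emph{Total Positivity, Vol. I}. Stanford University Press, 1968.
\bibitem{Karlin75} S. Karlin, ``Interpolation properties of generalized perfect splines and the solutions of certain extremal problems. I,'' \emph{Trans. Amer. Math. Soc.}, vol. 206, pp. 25--66, 1975.
\bibitem{MG} E. Mammen and S. van de Geer, ``Locally adaptive regression splines,'' \emph{Ann. Statist.}, vol. 25, 1997.
\bibitem{NN} J. Nakhleh and R. D. Nowak, ``Global minimizers of $\ell^p$-regularized objectives yield the sparsest ReLU neural networks,'' arXiv:2505.21791, 2025.
\bibitem{PN} R. Parhi and R. D. Nowak, ``The role of neural network activation functions,'' \emph{IEEE Signal Process. Lett.}, vol. 27, 2020.
\bibitem{Savarese} P. Savarese, I. Evron, D. Soudry, and N. Srebro, ``How do infinite width bounded norm networks look in function space?'' in \emph{Proc. Conference on Learning Theory}, 2019.
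\bibitem{UFW} M. Unser, J. Fageot, and J. P. Ward, ``Splines are universal solutions of linear inverse problems with generalized TV regularization,'' \emph{SIAM Rev.}, vol. 59, 2017.
\bibitem{UGD} M. Unser, A. Goujon, and S. Ducotterd, ``Controlled learning of pointwise nonlinearities in neural-network-like architectures,'' arXiv:2408.13114, 2024.
\bibitem{Wang} Y. Wang, C. Hu, Z. Li, Y. Lin, S. Lin, and S. He, ``Chattering phenomena in time-optimal control for high-order chain-of-integrator systems with full state constraints,'' arXiv:2403.17675, 2024.
\bibitem{Widman} K.-O. Widman, ``H\"older continuity of solutions of elliptic systems,'' \emph{Manuscripta Math.}, vol. 5, 1971.
\end{thebibliography}

\end{document}
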